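# A Stable Duality Between 'Why?' and 'Why Not?' Explanations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The abductive ('Why?') and contrastive ('Why Not?') explanations of a prediction are each other's minimal hitting sets. This duality concerns complete lists of explanations, but an enumeration algorithm works with partial lists. This paper proves a duality theorem for arbitrary partial lists. If $t$ explanations are missing, then in an explanation extracted from a random unexplored set of features, the known explanations certify all but $O(\log t)$ features on average. The bound is tight, and the case $t=1$ gives the classical duality. As a consequence, with $n$ features and $t\ge2$, the next explanation can be computed with $O(\log t\cdot\log(2n/\log t))$ expected entailment queries, which is optimal. Earlier general guarantees were linear in $n$ or in the size of the explanation. The paper also gives a deterministic enumeration algorithm, and raises the lower bound on the competitive ratio of enumeration from $\Omega(\log n)$ to $\Omega(\sqrt{n/\log n})$.

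## 1 Introduction

Rigorous explanations of Machine Learning (ML) models are computed by calling a reasoner on a logical encoding of the model, and each call can be expensive. Two kinds of explanation are in common use. An abductive explanation (AXp) is a minimal set of features whose values force the prediction. A contrastive explanation (CXp) is a minimal set of features whose values can be changed so as to alter it. Building on Reiter's theory of diagnosis [21], Ignatiev, Narodytska, Asher and Marques-Silva [13] proved that the AXps are the minimal hitting sets (MHSes) of the CXps, and conversely. Their theorem has since been applied in other settings, including finite automata [6] and concept-based explanations [5].

The main use of the theorem is enumeration. Algorithms in the style of MARCO [17] repeatedly pick a set of features not yet accounted for, called a *seed*, and reduce it to a new explanation. Explanations found earlier can show that some features of the seed are indispensable, which saves calls [2, 17]. To our knowledge, no general guarantee on this saving was known. The duality theorem gives none, since it assumes that one of the lists is complete.

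Enumeration by entailment queries is the same problem as identifying a monotone Boolean function by membership queries [3, 9, 10]. Suppose there are $n$ features, $m_A$ AXps and $m_C$ CXps, and let $m=m_A+m_C$. The best general guarantees we know of are the following.

- Gainanov's algorithm [9] uses at most $n+1$ calls per explanation, and $n\min(m_A,m_C)+\max(m_A,m_C)+1$ calls in total when run from the better side (see [16]).
- An explanation of size $k\ge1$ can be extracted with $O(k\log(2n/k))$ calls [14, 19]. See [4, 11] for related bounds on certification.
- Kurz [16] showed that the best achievable ratio between the number of calls and $m$ lies between $(1-o(1))\log n$ and $n$.

The upper bounds can be quadratic in $m$. A total of $m$ calls suffices when the oracle itself returns minimal witnesses [20], but this moves the cost of minimization into the oracle.

A separate line of work concerns the *time* needed to test the duality of two explicit lists of total size $N$. The bound of Fredman and Khachiyan [8] was recently improved to $N^{O(\sqrt{\log N/\log\log N})}$ by Elbassioni, Gajjala and Ray [7], matching a conditional lower bound of Kobayashi, Kurita and Wasa [15]. These results address the cost of finding a seed. They do not bound the number of calls needed to reduce it.

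This paper proves a quantitative duality for partial lists (Theorem 1), which contains the theorem of [13] as its extreme case. It yields an algorithm whose number of calls per explanation is logarithmic in both $n$ and $m$, however large the explanations are (Theorem 2). We show that this number is optimal (Theorem 3), and that the resulting total can be attained deterministically (Theorem 4). Finally, we improve Kurz's lower bound exponentially (Theorem 5).

## 2 Preliminaries

**Explanations and Monotone Predicates.** Let $F=\{1,\dots,n\}$, $n\ge1$, be the set of features. Fix a model and an instance with prediction $\pi$. For $S\subseteq F$, let $f(S)=1$ if every point agreeing with the instance on $S$ has prediction $\pi$, and let $f(S)=0$ otherwise. The predicate $f$ is monotone. We use no other property, so from now on $f:2^F\to\{0,1\}$ is any monotone predicate. We call $S$ *true* or *false* according to $f(S)$.

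An *AXp* is a minimal true set. A *CXp* is a minimal set whose complement is false. The two families are denoted by $\mathcal A$ and $\mathcal C$, and $m=|\mathcal A|+|\mathcal C|$. The AXps and the complements of the CXps are distinct sets, so $m\le2^n$. The *dual predicate* $S\mapsto1-f(F\setminus S)$ exchanges $\mathcal A$ and $\mathcal C$. We write $X-i$ for $X\setminus\{i\}$, and $\log$ for $\log_2$.

**Oracle Calls.** A *call* evaluates $f(S)$ for one set $S$. This is the entailment test in the joint enumeration algorithm of [13]. We count only calls. Computation on the explanations already found does not involve the model and is not counted. Queries that add further constraints to the encoding, such as the cardinality constraints used to find a smallest CXp, require a stronger oracle and are not considered.

Every monotone $f$ with $f(F)=1$ arises from a model: take $f$ itself as a Boolean classifier, with the all-ones instance. Our lower bounds use such models. They remain valid if the oracle returns some counterexample for each false $S$, since it may return the indicator vector of $S$.

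**A Correlation Inequality.** We use the following form of Harris's inequality [12]. If a nonempty family $\mathcal D\subseteq2^V$ is closed under taking subsets and $h:2^V\to\mathbb R$ is nondecreasing, then the average of $h$ over $\mathcal D$ is at most its average over $2^V$.

**Running Example.**

*Example 1.* Consider the classifier $x_1\lor(x_2\land(x_3\lor\cdots))$ on $n$ features, with the all-ones instance. It has $n+1$ explanations, about half of each kind, of average size about $n/4$. The upper bounds quoted above therefore allow $\Theta(n^2)$ calls. For $n=4$,
$$\mathcal A=\{\{1\},\{2,3\},\{2,4\}\},\qquad\mathcal C=\{\{1,2\},\{1,3,4\}\}.$$

## 3 Known vs. Missing Explanations

Fix arbitrary subfamilies $\mathcal A_0\subseteq\mathcal A$ and $\mathcal C_0\subseteq\mathcal C$, whose members are called *known*. The other explanations are *missing*. Their number is $t=m-|\mathcal A_0|-|\mathcal C_0|$.

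### 3.1 Defining Seeds

**Definition 1 (Seed).** A *seed* is a set $X\subseteq F$ that contains no known AXp and meets every known CXp. The family of seeds is denoted by $\mathcal U$. A set $X$ *supports* an AXp $A$ if $A\subseteq X$, and it supports a CXp $C$ if $C\cap X=\emptyset$.

The family $\mathcal U$ depends only on the known explanations. Passing to the dual predicate replaces each seed by its complement. The following facts are standard.

**Proposition 1.**

1. A set supports an AXp iff it is true, and supports a CXp iff it is false. In particular, every AXp meets every CXp.
2. Seeds support only missing explanations. Every missing AXp is a seed, and so is the complement of every missing CXp. Hence $\mathcal U=\emptyset$ iff $t=0$.
3. If $Y\subseteq Z\subseteq X$ and $X,Y\in\mathcal U$, then $Z\in\mathcal U$.

*Proof.* Item 1 follows from monotonicity. Item 3 and the first claim of item 2 follow from Definition 1. A missing AXp contains no other AXp and meets every CXp, so it is a seed. The claim for CXps is dual. ∎

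### 3.2 Defining Certified Features

**Definition 2 (Certified Feature).** Let a seed $X$ support an explanation $E$. A feature $i\in E$ is *certified at $X$* if $X\triangle\{i\}$ is not a seed. Let $u(X)$ be the largest number of uncertified features in any explanation supported by $X$.

If $E$ is an AXp, then $i$ is certified exactly when some known CXp $C$ satisfies $C\cap X=\{i\}$. This CXp shows, without a call, that $i$ cannot be dropped. If $E$ is a CXp, then $i$ is certified exactly when some known AXp $A$ satisfies $A\setminus X=\{i\}$.

*Example 2.* In Example 1 with $n=4$, let the AXp $\{1\}$ and the CXp $\{1,2\}$ be known. The seeds are $\{2\}$, $\{2,3\}$, $\{2,4\}$ and $\{2,3,4\}$. The last three are true and have $u(X)=1$, since feature 2 is certified. The first supports the CXp $\{1,3,4\}$, in which feature 1 is certified, so $u(\{2\})=2$.

### 3.3 Relating Known & Missing Explanations

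We bound the average of $u$ over all seeds. By duality it suffices to treat the family $\mathcal U^+$ of true seeds, which we assume nonempty. Let $\mathcal A^*$ be the family of missing AXps. For each $X\in\mathcal U^+$, fix an AXp $A_X\subseteq X$ with $u(X)$ uncertified features.

An uncertified feature $i\in A_X$ gives a pair of adjacent seeds $X$ and $X-i$. We attach to each set a distribution on missing AXps. If a random AXp at $X$ is unlikely to contain $i$, the pair is charged to $X$. Otherwise it is charged to $X-i$.

**Weighting the Missing AXps.** Put $\theta=3/2$. For $X\subseteq F$ and $B\in\mathcal A^*$, define
$$w_X(B)=\theta^{|B\cap X|}\,3^{-|B\setminus X|},\qquad W_X=\sum_{B\in\mathcal A^*}w_X(B),\qquad\mu_X(B)=\frac{w_X(B)}{W_X}.$$
For $X\in\mathcal U^+$, define
$$\Phi(X)=\sum_{B\in\mathcal A^*}\mu_X(B)\,\theta^{|A_X\setminus B|+|B\setminus X|}.$$
The next proposition says that an AXp drawn from $\mu_X$ typically contains nearly all of $A_X$ and is nearly contained in $X$.

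**Proposition 2.** $\sum_{X\in\mathcal U^+}\Phi(X)\le t^2|\mathcal U|$.

*Proof.* Fix $A,B\in\mathcal A^*$ and let $\mathcal U_A=\{X\in\mathcal U:A\subseteq X\}$. For $X\in\mathcal U_A$ we have $W_X\ge w_X(A)=\theta^{|A|}$. Therefore
$$\mu_X(B)\,\theta^{|A\setminus B|+|B\setminus X|}\le\theta^{|B\cap X|-|A\cap B|}\,2^{-|B\setminus X|}=\prod_{i\in B\setminus A}\Bigl(\tfrac12+\mathbf 1[i\in X]\Bigr).\tag{1}$$
The right side is a nondecreasing function of $X\setminus A$, and its average over all subsets of $F\setminus A$ is 1. By items 2 and 3 of Proposition 1, the family $\{X\setminus A:X\in\mathcal U_A\}$ is nonempty and closed under taking subsets. By Harris's inequality, the left side of (1) sums over $\mathcal U_A$ to at most $|\mathcal U_A|\le|\mathcal U|$.

Now sum over the at most $t^2$ pairs $(A,B)$, and keep only the terms with $A=A_X$. ∎

**Comparing Adjacent Seeds.** Let $i\in X$ and $Y=X-i$. Then $w_Y(B)=\frac29w_X(B)$ if $i\in B$, and $w_Y(B)=w_X(B)$ otherwise. Hence $\frac29W_X\le W_Y\le W_X$ and $w_Y(B)\theta^{|B\setminus Y|}\le w_X(B)\theta^{|B\setminus X|}$. It follows that
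$$\mu_X(B)\le\tfrac92\,\mu_Y(B),\qquad\mu_Y(B)\,\theta^{|B\setminus Y|}\le\tfrac92\,\mu_X(B)\,\theta^{|B\setminus X|}.\tag{2}$$
Let $\mathcal L$ be the family of seeds of the form $X-i$ with $X\in\mathcal U^+$ and $i\in X$. Define
$$\alpha(X)=\sum_B\mu_X(B)\,|A_X\setminus B|\quad(X\in\mathcal U^+),\qquad\beta(Y)=\sum_B\mu_Y(B)\,|B\setminus Y|\quad(Y\in\mathcal L).$$

**Proposition 3.** If $t\ge2$, then
$$\sum_{X\in\mathcal U^+}\alpha(X)\le3|\mathcal U|\log_\theta t,\qquad\sum_{Y\in\mathcal L}\beta(Y)\le6|\mathcal U|\log_\theta t.$$

*Proof.* Jensen's inequality gives $\theta^{\alpha(X)}\le\Phi(X)$. It also gives $\theta^{\beta(Y)}\le\Phi(Y)$ when $Y\in\mathcal L$ is true.

Let $Y=X-i\in\mathcal L$ be false, with $X\in\mathcal U^+$. Jensen's inequality and (2) give $\theta^{\beta(Y)}\le\frac92\Phi(X)$. Moreover, $Y$ supports a missing CXp $C$, and $C\cap X=\{i\}$ because $X$ is true. For a fixed $X$, different features $i$ thus require different missing CXps. Each $X$ therefore gives rise to at most $t$ false members of $\mathcal L$. By Proposition 2,
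$$\sum_{X\in\mathcal U^+}\theta^{\alpha(X)}\le t^2|\mathcal U|,\qquad\sum_{Y\in\mathcal L}\theta^{\beta(Y)}\le\bigl(1+\tfrac92t\bigr)t^2|\mathcal U|\le5t^3|\mathcal U|.$$

Extend $\alpha$ and $\beta$ by zero to all of $\mathcal U$. The averages of $\theta^\alpha$ and $\theta^\beta$ over $\mathcal U$ are then at most $1+t^2\le t^3$ and $1+5t^3\le t^6$, respectively. A further application of Jensen's inequality gives the claim. ∎

**Duality for Partial Lists.** We can now prove the main result.

**Theorem 1.** For every monotone predicate and all lists of known explanations with $t\ge1$ explanations missing,
$$\frac1{|\mathcal U|}\sum_{X\in\mathcal U}u(X)\le103\log t.$$

*Proof.* If $t=1$, every seed supports the only missing explanation $E$. For a seed $X$ and $i\in E$, the set $X\triangle\{i\}$ does not support $E$, so it is not a seed. Hence $u(X)=0$.

Let $t\ge2$. The sum $\sum_{X\in\mathcal U^+}u(X)$ counts the pairs $(X,i)$ with $X\in\mathcal U^+$, $i\in A_X$ and $Y=X-i\in\mathcal U$. For each such pair, (2) gives
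$$1=\Pr_{B\sim\mu_X}[i\notin B]+\Pr_{B\sim\mu_X}[i\in B]\le\Pr_{B\sim\mu_X}[i\notin B]+\tfrac92\Pr_{B\sim\mu_Y}[i\in B].$$
Sum this over all pairs. For a fixed $X$, the features $i$ lie in $A_X$, so the first probabilities on the right add up to at most $\alpha(X)$. For a fixed $Y$, the features $i$ are distinct and lie outside $Y$, so the second probabilities add up to at most $\beta(Y)$. Proposition 3 gives
$$\sum_{X\in\mathcal U^+}u(X)\le\bigl(3+\tfrac92\cdot6\bigr)|\mathcal U|\log_\theta t=30|\mathcal U|\log_\theta t.$$
Applying this to the dual predicate gives the same bound for the false seeds. Finally, $60/\log(3/2)<103$. ∎

**Corollary 1.** If $t\ge1$, there is a missing explanation $E$ with the following property. For all but at most $103\log t$ features $i\in E$, some known explanation of the other kind meets $E$ exactly in $\{i\}$.

*Proof.* Take a seed with $u(X)\le103\log t$, and any explanation it supports. ∎

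**Discussion.** Theorem 1 contains the duality theorem of [13]. Let a single AXp $A$ be missing. Corollary 1 says that every $i\in A$ is the only common element of $A$ and some CXp, so $A$ is an MHS of $\mathcal C$. Conversely, an MHS of $\mathcal C$ is true by Proposition 1, so it contains an AXp, and it equals that AXp by minimality. The statement for CXps is dual.

At the other extreme, when nothing is known, Corollary 1 says that some explanation has size $O(\log m)$. Up to the constant, this is a lemma of Fredman and Khachiyan [8]. Theorem 1 covers every state between these two extremes.

The bound is tight up to its constant. For the majority of $2k-1$ features with nothing known, $t\le2^{2k-1}$ and $u(X)=k$ for every $X$. The average also cannot be replaced by a maximum. For the conjunction of all features with nothing known, $u(F)=n=t-1$.

Exponential weights are a standard tool of online learning. In the context of dualization, they are used in [7] to reach a seed with logarithmically many departures from a weighted vote. There the weights are carried by the given lists. Here they are carried by the missing explanations, and they appear only in the analysis.

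Since only monotonicity is used, the results apply equally to the minimal unsatisfiable subsets and minimal correction subsets of a formula. They also cover the targeted CXps of [13], through the predicate "fixing $S$ excludes class $\delta$".

## 4 Oracle Complexity of Enumeration

For $2\le t\le2^n$, put
$$\lambda(n,t)=1+\log t\cdot\log\frac{2n}{\log t},$$
and put $\lambda(n,1)=1$. The function $\psi(k)=k\log(4n/k)$, with $\psi(0)=0$, is increasing and concave on $[0,n]$. We have $\lambda(n,t)=\Theta(1+\psi(\log t))$. In particular, $\lambda(n,t)=O(n)$.

**Enumeration from Random Seeds.** Algorithm 1 follows the MARCO scheme [17], with a standard doubling search for minimization (compare [14, 19]). Its guarantee comes from choosing the seed uniformly.

> **Algorithm 1.** Start with no known explanations. While $\mathcal U\ne\emptyset$:
>
> 1. Draw $X$ uniformly from $\mathcal U$ and evaluate $f(X)$. If $X$ is false, perform steps 2–4 for the dual predicate and its seed $F\setminus X$.
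> 2. Set $K=\{i\in X:X-i\notin\mathcal U\}$ and $T=\emptyset$. Let $D$ list $X\setminus K$ in any order.
> 3. While $K\cup T$ is false: by doubling and bisection, find the least $g\ge1$ such that removing the first $g$ elements of $D$ from $K\cup T\cup D$ gives a false set. Move the $g$-th element to $T$, and discard the $g-1$ elements before it.
> 4. Report $K\cup T$ and add it to the known explanations.

**Theorem 2.** From any state with $t\ge1$ missing explanations, an iteration of Algorithm 1 reports a missing explanation after $O(\lambda(n,t))$ expected calls. All explanations are enumerated with $O(m\,\lambda(n,m))$ expected calls. Neither $t$ nor $m$ needs to be known.

*Proof.* By duality, assume that $X$ is true. Step 3 maintains two properties: $K\cup T\cup D$ is true, and removing any element of $T$ from it gives a false set. The number $g$ exists because $K\cup T$ is false. For $i\in K$, the set $X-i$ avoids a known CXp and so is false. The final set $K\cup T$ is therefore a minimal true set. It is missing because $X$ supports it. Its uncertified features are those of $T$, so $k=|T|\le u(X)$.

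The values $g_1,\dots,g_k$ found in step 3 add up to at most $n$, and finding $g_j$ takes $O(\log(2g_j))$ calls. By concavity of the logarithm, the iteration takes $O(1+\psi(k))$ calls. Theorem 1 and the properties of $\psi$ give
$$\mathbb E\,\psi(k)\le\psi\bigl(\min(n,103\log t)\bigr)\le103\,\psi(\log t).$$
Summing over $t=m,\dots,1$ gives the total. Testing whether $\mathcal U=\emptyset$ needs no call. ∎

On Example 1 this gives $O(n\log^2n)$ expected calls. The seeds are the models of a CNF formula with one clause per known explanation. They can therefore be sampled in expected polynomial time with an NP oracle [1], without consulting the ML model.

**Optimality.** The bound per explanation is best possible for the whole range of $t$. The proof is a counting argument of the kind used for certification in [4].

**Theorem 3.** Let $n\ge8$ and $2\le t\le2^n$. Suppose that a randomized algorithm, starting with no known explanations, finds an explanation of every predicate that has at most $t$ of them. Then it makes $\Omega(\lambda(n,t))$ expected calls on some such predicate.

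*Proof.* Let $k=\min(\lfloor(1+\log t)/2\rfloor,\lfloor n/8\rfloor)$, so that $\frac1{16}\log t\le k\le\log t$. Choose $H\subseteq F$ of size $2k-1$ uniformly at random, and let $f(S)=1$ iff $|S\cap H|\ge k$. The explanations of each kind are the $k$-subsets of $H$. There are at most $2^{2k-1}\le t$ explanations in all.

Suppose the expected number of calls is at most $q$ for every $H$. By Markov's inequality and averaging, some choice of the algorithm's random bits succeeds within $2q$ calls for at least half of the sets $H$. With these bits, at most $2^{2q}$ outputs are possible within $2q$ calls. A fixed $k$-set lies in $H$ with probability at most $(2k/n)^k$. Hence $2^{2q}(2k/n)^k\ge\frac12$. Since $\log(n/2k)\ge2$, we get
$$2q\ge k\log\frac n{2k}-1\ge\frac k2\log\frac n{2k}\ge\frac k4\log\frac{2n}k=\Omega(\lambda(n,t)).\qquad∎$$

**Deterministic Enumeration.** Randomness is not needed for the total bound.

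**Theorem 4.** There is a deterministic algorithm that enumerates all $m\ge2$ explanations, without knowing $m$, using
$$O\bigl(m\cdot\min\{\lambda(n,m),\ \log n+\log^2m\}\bigr)$$
calls.

The proof is in Appendix A. For $m\ge4$ and $n\ge m^{\log m}$, the bound is $O(m\log n)$. This is optimal because, as observed in [16], at least $\binom n{m-1}$ predicates have $m$ explanations.

**A Lower Bound for Complete Enumeration.** One might hope that $(\log n)^{O(1)}$ calls per explanation suffice when averaged over a whole run. They do not.

**Theorem 5.** For every always-correct randomized enumeration algorithm on $n$ features, there is a predicate on which it makes $\Omega\bigl(m\sqrt{n/\log n}\bigr)$ expected calls, where $m$ is the number of explanations of that predicate.

*Proof.* By making one feature irrelevant if necessary, assume $n=2d-1$ with $d$ large. Let $N=\binom nd=\binom n{d-1}$, and let $p\in(0,1)$ solve $p=(1-p)^d$. Then $p\le(\ln d)/d$, since otherwise $p\le e^{-pd}<1/d$, a contradiction.

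Form a random family $\mathcal R$ by including each $(d-1)$-set independently with probability $p$. Let $S$ be true iff $|S|\ge d+1$ or $S$ contains a member of $\mathcal R$. The minimal true sets and maximal false sets are of five types.

- A $(d-1)$-set is true with probability $p$.
- A $(d+1)$-set is minimal true with probability at most $(1-p)^d=p$.
- A $d$-set is false with probability $(1-p)^d=p$.
- A $(d-2)$-set is maximal false with probability $p^{d+1}\le p$.
- A $(d-1)$-set $S$ is maximal false only if each of its $d$ supersets of size $d$ contains a member of $\mathcal R$ other than $S$. These events involve disjoint families of $(d-1)$-sets. The probability is thus at most $(1-(1-p)^{d-1})^d\le(1-p)^d=p$.

There are at most $N$ sets of each size, so $\mathbb E\,m\le5pN$.

Fix the algorithm's random bits. We may assume that it never repeats a call and only queries sets of size $d-1$ or $d$, since the other answers do not depend on $\mathcal R$. Call an answer *rare* if it declares a $(d-1)$-set true or a $d$-set false. Let $Q$ be the number of calls and $s$ the number of rare answers. Then $\mathbb E\,s\le2pN$.

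Put $r=e\sqrt p$, which is at most $\frac12$ for large $d$. In the algorithm's decision tree, give each rare answer probability $r$ and each other answer probability $1-r$. Different families $\mathcal R$ reach different leaves, so $\sum_{\mathcal R}r^s(1-r)^{Q-s}\le1$. The entropy of $\mathcal R$ is at least $pN\ln(1/p)$. Gibbs' inequality and the bound $-\ln(1-r)\le2r$ now give
$$pN\ln\frac1p\le\mathbb E[s]\ln\frac1r+2r\,\mathbb E\,Q\le pN\ln\frac1p-2pN+2r\,\mathbb E\,Q.$$
Hence $\mathbb E\,Q\ge pN/r\ge\mathbb E\,m/(5r)$.

Average over the random bits. For some $\mathcal R$, the expected number of calls is then at least $m/(5r)\ge\frac m{5e}\sqrt{d/\ln d}$. ∎

**Summary of Results.**

| Quantity | Earlier bounds | This paper |
|---|---|---|
| Calls for the next explanation | $O(n)$, or $O(k\log(2n/k))$ for size $k$ | $\Theta(\lambda(n,t))$, in expectation |
| Calls for all explanations | $O(m+n\min(m_A,m_C))$ | $O(m\min\{\lambda(n,m),\log n+\log^2m\})$ |
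| Worst-case ratio of calls to $m$ | $\Omega(\log n)$ | $\Omega(\sqrt{n/\log n})$ |

Gainanov's total can be the smaller one when one kind of explanation is much rarer than the other. Alternating between the algorithms attains the better bound up to a constant factor.

## 5 Conclusions

The duality between abductive and contrastive explanations survives the removal of $t$ explanations, with an average loss of $O(\log t)$ features. This determines, up to a constant factor, the worst-case expected number of entailment queries needed to find one more explanation.

Two questions remain open. First, the amortized cost of a complete enumeration is not determined in general: as a function of $n$ alone, it lies between $\Omega(\sqrt{n/\log n})$ and $O(n)$ calls per explanation. Second, our bounds concern calls rather than running time, and we do not know whether a computationally cheaper choice of seeds gives the same guarantee.

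## A Enumerating Explanations Deterministically

This appendix proves Theorem 4 by combining Theorem 1 with the halving method of exact learning (see [18]). The algorithm saves calls but is not efficient in time.

**Counting Predicates.** Let $N(n,M)$ be the number of monotone predicates on $n$ features with at most $M$ explanations.

**Proposition 4.** For $2\le M\le2^n$,
$$\log N(n,M)=O\bigl(M\min\{\lambda(n,M),\ \log n+\log^2M\}\bigr).$$

*Proof.* Algorithm 1 identifies each of these predicates with at most $q=O(M\lambda(n,M))$ expected calls. Some choice of its random bits therefore identifies half of them within $2q$ calls. Hence $N(n,M)\le2^{2q+1}$. This is the first bound, and it implies the second when $n\le M$.

For $n>M$, we adapt a linear-algebra argument of Seymour [22] to show that at most $M$ features occur in explanations. Suppose more occur. Then some nonzero $z\in\mathbb R^F$, supported on these features, sums to zero on every explanation. Pick $i$ with $z_i\ne0$. By the MHS duality, $i$ lies in some AXp $A$. Put
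$$X=\{j:z_j>0\}\cup\{j\in A:z_j=0\}.$$
If $X$ supports an AXp $B$, then $z\ge0$ on $B$. So $z$ vanishes on $B$, and $B\subseteq A-i$, contradicting the minimality of $A$. If $X$ supports a CXp $C$, then $z\le0$ on $C$. So $z$ vanishes on $C$, and $C\cap A=\emptyset$, which is also impossible. Thus $X$ supports no explanation, contradicting Proposition 1.

It follows that $N(n,M)\le n^MN(M,M)$, which gives the second bound. ∎

**Approximating an Explanation Without Calls.** For each seed $X$, fix a smallest seed $P(X)\subseteq X$, and let $K(X)=\{i\in X:X-i\notin\mathcal U\}$. Both depend only on the known explanations. If $X$ is true, let $v(X)$ be the maximum of $|A\setminus P(X)|$ over AXps $A\subseteq X$. If $X$ is false, define $v(X)$ through the dual predicate.

**Proposition 5.** Every true seed satisfies $|P(X)\setminus K(X)|\le u(X)$. For every $k\ge0$, a uniformly random seed satisfies $\Pr[v(X)>k]\le t\,2^{-k}$.

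*Proof.* An AXp $A\subseteq X$ is a seed, so $|P(X)|\le|A|$. Both sets contain $K(X)$ by item 3 of Proposition 1. Hence $|P(X)\setminus K(X)|\le|A\setminus K(X)|\le u(X)$.

Now fix a missing AXp $A$. Consider the pairs $(X,J)$ with $A\subseteq X\in\mathcal U$ and $J\subseteq A\setminus P(X)$. The set $X\setminus J$ lies between $P(X)$ and $X$, so it is a seed. It determines the pair, because $X=(X\setminus J)\cup A$. Thus at most $2^{-k}|\mathcal U|$ seeds $X\supseteq A$ have $|A\setminus P(X)|>k$. Sum over the missing AXps, and dually over the missing CXps. ∎

**Proof of Theorem 4.** The algorithm runs in phases $M=2,4,8,\dots$ and stops when $\mathcal U=\emptyset$. In phase $M$, let $\mathcal V$ consist of the monotone predicates that have at most $M$ explanations, agree with all answers so far, and have the known AXps and CXps among their own. The phase ends as soon as $\mathcal V$ is empty. This cannot happen when $M\ge m$, so the last phase has $M\le\min(2m,2^n)$.

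Put $k=412\log M$. A phase consists of rounds, and each round begins by choosing a seed. For each $h\in\mathcal V$, write $u_h$ and $v_h$ for the quantities $u$ and $v$ computed for $h$. For a uniform seed $X$, Theorem 1 and Proposition 5 give
$$\Pr[u_h(X)>k]\le\tfrac14,\qquad\Pr[v_h(X)>k]\le M2^{-k}.$$
Average over $h$ and apply Markov's inequality. Since $\frac12+M2^{-k/2}<1$, some seed $X$ satisfies both of the following:

- (a) at most half of the $h\in\mathcal V$ have $u_h(X)>k$;
- (b) at most a fraction $2^{-k/2}$ of the $h\in\mathcal V$ have $v_h(X)>k$.

Choose such an $X$, which needs no call, and evaluate $f(X)$. By duality, assume that $X$ is true. Write $P=P(X)$ and $K=K(X)$. The round continues as follows.

1. If $|P\setminus K|>k$, abandon the round.
2. List $X\setminus P$ as $d_1,\dots,d_r$ and set $T=\emptyset$. Repeat the following search. Find the least $j\in\{0,\dots,r\}$ for which $P\cup T\cup\{d_1,\dots,d_j\}$ is true. If $j=0$, go to step 3. Otherwise add $d_j$ to $T$ and set $r=j-1$. If now $|T|>k$, abandon the round.
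3. Starting from $P\cup T$, test the elements of $P\setminus K$ one at a time, deleting each one whose removal leaves a true set. Report the result and add it to the known explanations.

Each search in step 2 is carried out as follows. Every $h\in\mathcal V$ predicts a value of $j$. Take a median $j^*$ of these predictions, and query the sets for $j^*$ and, if $j^*>0$, for $j^*-1$. Either this confirms $j=j^*$, or it removes at least half of $\mathcal V$. In the latter case, repeat with the new median.

Throughout step 2, the answers imply that $S=P\cup T\cup\{d_1,\dots,d_r\}$ is true and that $S-i$ is false for every $i\in T$. The elements of $K$ cannot be dropped either. Step 3 therefore reports a minimal true subset of $X$, which is a missing AXp.

If the round is abandoned in step 1, every remaining $h$ has $u_h(X)>k$ by Proposition 5. By (a), at least half of $\mathcal V$ has been removed. If it is abandoned in step 2, every remaining $h$ has an AXp inside $S$, and this AXp contains $T$. Then $v_h(X)>k$, so by (b) the round has shrunk $\mathcal V$ by a factor of at least $2^{k/2}$.

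It remains to count the calls in a phase. Let $L=\log N(n,M)$. Rounds abandoned in step 1 and unsuccessful median tests each cost at most two calls and halve $\mathcal V$, so together they cost $O(1+L)$. Apart from these calls, every round costs $O(k)$. At most $1+2L/k$ rounds are abandoned in step 2, and at most $M+1$ rounds report an explanation. The phase therefore costs $O(L+M\log M)$ calls. Applying Proposition 4 and summing over the phases proves the theorem. ∎
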